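# The Limits of Spherical One-Point Sampling for Distributed Bandit Convex Optimization with Adaptively Chosen Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the guarantees of Zhang et al. for distributed bandit convex optimization with time-varying constraints can be improved when their sampling step is kept. Each agent plays a centre plus a uniform spherical perturbation. The centres are arbitrary functions of the history, and the adversary sees that history.

For radii fixed in advance, any fixed network, and the unit ball of $\mathbb R^p$, the smallest cumulative constraint violation over $T$ iterations, with no requirement on regret, is $T^{\chi_p+o(1)}$. Here $\chi_p=0,\frac12,\frac47,\frac8{13}$ for $p=1,2,3,4$, and $\chi_p=\frac23$ for $p\ge5$.

For $p\ge3$, allowing history-dependent radii, static regret $T^{a+o(1)}$ with $a<1$ and violation $T^{b+o(1)}$ can be guaranteed on every network if and only if $a\ge\frac34$, $b\ge\frac23$ and $a+b\ge\frac32$. Necessity is proved with one agent, and sufficiency with a distributed algorithm. We also obtain matching exponents for dynamic regret with convex losses and for static regret with strongly convex losses of small fixed modulus.

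## I. Introduction

In bandit convex optimization (BCO), a decision maker selects a point of a convex set in $\mathbb R^p$ at each of $T$ iterations and learns only the loss at that point. The standard way to obtain a direction from one value is to keep a centre $e_t$, draw $u_t$ uniformly from the unit sphere, and play $x_t=e_t+\delta_tu_t$. We call this *spherical sampling*. The authors of [2] use it to obtain $\mathcal O(T^{3/4})$ static regret.

With time-varying constraints, the cumulative constraint violation (CCV) must also be controlled. Under full information, the authors of [5] obtain $\mathcal O(\sqrt T)$ regret and $\mathcal O(\sqrt T\log T)$ CCV. A centralized method with a bandit extension reaches order $T^{3/4}$ for both, up to logarithms [6]. Spherical sampling of the losses is combined with fully observed constraints in [3], and over a network in [4].

The authors of [1] observe both losses and constraints through one point. They obtain $\mathcal O(T^{3/4+g})$ static network regret and $\mathcal O(T^{1-g/2})$ network CCV for $g\in(0,1/4)$. Their CCV exponent always exceeds $7/8$, and they attribute the gap to [4] to the sampling of the constraints.

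The lower bounds known to us do not test this explanation. Those of [7] concern gradient oracles, so they do not restrict an algorithm that reads function values. The $T^{3/4}$ regret bounds of [8], [9] apply to all algorithms, but only while $T$ is polynomial in $p$. The violation bounds of [10] and [11] concern one full-information algorithm and noisy constraint values, respectively.

We therefore keep spherical sampling, allow any update rule, memory and computation, and let the adversary adapt to the history. The contributions are as follows.

- For radii fixed in advance, we find the optimal CCV exponent on the unit ball in every dimension, with regret ignored. It takes five values and stops growing at $p=5$.
- For $p\ge3$ and history-dependent radii, we prove joint lower bounds on regret and CCV for a single agent. They hold for all horizons $T\ge p^2$.
- We give a distributed algorithm that matches the joint bounds, including their dependence on $p$, up to a logarithm and network constants.

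TABLE I: Orders of (regret, CCV) in fixed dimension.

| Setting | Stated in [1] | This paper |
|---|---|---|
| CCV alone | exponent above $7/8$ | $T^{\chi_p+o(1)}$ |
| Static, convex | $(T^{3/4+g},\,T^{1-g/2})$ | $(T^{3/4+g},\,T^{3/4-g})$, $0\le g<\frac1{12}$ |
| Static, strongly convex | $(T^{2/3+4g/3},\,T^{1-g/2})$ | $(T^{2/3}\log T,\,T^{2/3}\log T)$ |
| Dynamic, convex; regret in excess of $T^{g_1}P_T$, $g_1\le\frac34$ | exponents above $(1-\frac{g_1}3,\,1-\frac{g_1}8)$ | $(T^{1-g_1/3},\,T^{1-g_1/3})$ |

Section II formulates the problem, Section III states the results, and Section IV concludes. The Appendix contains the proofs.

**Notations:** $\mathbb B$ is the closed unit ball and $\mathbb B(x,r)=x+r\mathbb B$. $\mathcal P_K$ is the projection onto $K$, $[\cdot]_+$ is the positive part, and $|\pi|$ is the mass of a measure. The signs $\lesssim$ and $\gtrsim$ hide constants whose dependence is given in each theorem.

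## II. Problem Formulation

At iteration $t$, agent $i\in[n]$ plays $x_{i,t}\in\mathbb X$ and observes the exact values $l_{i,t}(x_{i,t})$ and $c_{i,t}(x_{i,t})\in\mathbb R^{m_i}$. Let $l_t=\frac1n\sum_jl_{j,t}$, and let $c_t$ stack the $c_{j,t}$. Following [1],
$$\text{Net-Reg}=\frac1n\sum_{i,t}\big(l_t(x_{i,t})-l_t(y_t)\big),\qquad \text{Net-CCV}=\frac1n\sum_{i,t}\|[c_t(x_{i,t})]_+\|.$$
The benchmark $y_1,\dots,y_T\in\mathbb X$ has path-length $P_T=\sum_{t<T}\|y_{t+1}-y_t\|$.

**Assumption 1.** $\mathbb X$ is closed and convex, with $\mathbb B\subseteq\mathbb X\subseteq d\mathbb B$. The losses and the components of the constraints are convex. Each $l_{i,t}$ and $c_{i,t}$ is 1-Lipschitz and bounded in norm by 1.

**Assumption 2.** The directed graphs and their doubly stochastic matrices $W_t$ are fixed in advance. We have $[W_t]_{ij}\ge\omega>0$ if $i=j$ or $i$ receives from $j$ at iteration $t$, and $[W_t]_{ij}=0$ otherwise. The union of any $B$ consecutive graphs is strongly connected.

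Up to rescaling, these are the assumptions of [1].

**Definition 1.** An algorithm is *spherical* if $x_{i,t}=e_{i,t}+\delta_{i,t}u_{i,t}$, where the $u_{i,t}$ are independent uniform unit vectors and $\mathbb B(e_{i,t},\delta_{i,t})\subseteq\mathbb X$. The centre $e_{i,t}$ and radius $\delta_{i,t}\ge0$ may be any measurable functions of the earlier directions and samples. The algorithm is *scheduled* if its radii are fixed in advance.

The one-point algorithms of [1]–[4] are scheduled. Our lower bounds allow each agent to use the history of all agents. Our algorithms communicate only along the graphs.

**Assumption 3.** Before iteration 1, the adversary fixes the benchmark and a point $x^\circ\in\mathbb X$, possibly at random. At iteration $t$ it sees all earlier directions and samples, and chooses functions with $c_t(x^\circ)\le0$ and $c_t(y_t)\le0$. The directions $u_{i,t}$ are drawn afterwards, independently of everything so far.

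A common feasible point is also used in the CCV proof of [1]. Fixed function sequences having such a point, together with their optimal benchmarks, are a special case.

**Definition 2.** An algorithm has *guarantee* $(R,\Lambda,V)$ if every adversary satisfies
$$\mathbf E[\text{Net-Reg}]\le R+\Lambda\,\mathbf E[P_T],\qquad \mathbf E[\text{Net-CCV}]\le V.$$
The value $\Lambda=\infty$ means that only static benchmarks are considered.

## III. Lower Bounds and a Matching Distributed Algorithm

### A. Network CCV Alone

Define

| $p$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| $a_p$ | 0 | 1 | 4/3 | 8/5 | 2 |
| $\chi_p=a_p/(1+a_p)$ | 0 | 1/2 | 4/7 | 8/13 | 2/3 |

**Theorem 1.** *Suppose Assumptions 1–3 hold with $\mathbb X=\mathbb B$. Fix $p,n,B,\omega$ and $\epsilon>0$, on which constants may depend, and let $T$ be large.*

*(a) Against every scheduled spherical algorithm, some adversary forces $\mathbf E[\text{Net-CCV}]\gtrsim T^{\chi_p}$, where for $p=2$ the right side is divided by $\ln T$. This adversary uses zero losses and one scalar constraint per iteration.*

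*(b) Some scheduled spherical algorithm has $\mathbf E[\text{Net-CCV}]\lesssim T^{\chi_p+\epsilon}$ against every adversary. For $p\ge5$, one may take $\epsilon=0$.*

Appendices B and C contain the proof.

**Remark 1.** A violation of size $r$ excludes a ball of radius $r$. It also gives a weak directional signal. For $p=2,3$, the hardest case spreads the feasible point over the ball.

For $p\ge4$, it is harder to find the point on the sphere. A centre deep inside excludes no candidate, whereas a centre near the sphere can be penalized by a constraint that is identical for almost all candidates. From $p=5$ on, exclusion no longer improves the rate.

### B. Regret and CCV Together

**Theorem 2.** *Let $n=1$, $\mathbb X=\mathbb B$, $p\ge3$, $T\ge p^2$ and $\Lambda\in[p^2,\infty]$. Suppose a spherical algorithm has guarantee $(R,\Lambda,V)$ under Assumptions 1–3, with $R\le2^{-12}T$. Then, with absolute constants,*
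$$R\min\{R,V\}\gtrsim pT^{3/2},\qquad R\gtrsim T\Big(\frac{p^2}\Lambda\Big)^{1/3},\qquad V\gtrsim T\Big(\frac{p^2}{\min\{\Lambda,T\}}\Big)^{1/3}.\tag{1}$$
*If the guarantee is required only for static benchmarks and $\mu$-strongly convex losses, where $0<\mu\le2^{-9}$, then $\min\{R,V\}\gtrsim(pT)^{2/3}$.*

Appendix D contains the proof.

### C. Matching Distributed Algorithm

For $\delta\in(0,1]$, put
$$\gamma=\frac{\delta^2}{2p^2},\qquad f_{i,t}(x)=\big[\|[c_{i,t}(x)]_+\|-(d+2)\delta\big]_+.\tag{2}$$
The function $f_{i,t}$ is convex and 1-Lipschitz, with values in $[0,1]$.

**Algorithm 1.** Start from $e_{i,1}=0$. At iteration $t$, each agent plays $x_{i,t}=e_{i,t}+\delta u_{i,t}$ and updates
$$s_{i,t}=\frac p\delta\big(\alpha_tl_{i,t}(x_{i,t})+\gamma f_{i,t}(x_{i,t})\big)u_{i,t},\qquad e_{i,t+1}=\sum_j[W_t]_{ij}\mathcal P_{(1-\delta)\mathbb X}(e_{j,t}-s_{j,t}).$$

Let $D=(n-1)B+1$ and $Q_t=\max_i\sum_{s\le t}f_{i,s}(x_{i,s})$, with $Q_t=0$ for $t\le0$. All agents know $Q_{t-D}$ at iteration $t$ if they forward the largest value heard for each of the last $D$ iterations (Lemma 3).

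**Theorem 3.** *Suppose Assumptions 1–3 hold and $T\ge\max\{p^2,2\}$. Algorithm 1 satisfies the following bounds, with constants depending only on $n,B,\omega,d$ and, in (b), on $\mu$.*

*(a) For $p^2\le\Lambda\le T$, take $\delta=(p^2/\Lambda)^{1/3}$ and $\alpha_t=1/(2\Lambda)$. Then*
$$\mathbf E[\text{Net-Reg}]\lesssim\delta T+\Lambda(1+\mathbf E[P_T]),\qquad\mathbf E[\text{Net-CCV}]\lesssim\delta T.$$

*(b) For $\mu$-strongly convex losses, take $\delta=(p^2/T)^{1/3}$ and $\alpha_t=1/(\mu t+1/\gamma)$. Then the expected static regret and CCV are both $\lesssim(pT)^{2/3}\ln T$.*

*(c) For $(p^2/T)^{1/3}\le\delta\le(p^2/T)^{1/4}$, take*
$$\alpha_t=\frac\delta{2p\sqrt T}\exp(-Q_{t-D}/V_0),\qquad V_0=D+15nd^2/\gamma.$$
*Then the expected static regret is $\lesssim p\sqrt T/\delta$, and the expected CCV is $\lesssim\delta T+p^2\delta^{-2}\ln T$.*

Appendix E contains the proof. Theorems 2 and 3 together give the following result.

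**Corollary 1.** *Fix $p\ge3$, $\mathbb X=\mathbb B$ and $a<1$. Under Assumptions 1–3, spherical algorithms can guarantee $R\le T^{a+o(1)}$ and $V\le T^{b+o(1)}$ on every network exactly when:*

- *$a\ge3/4$, $b\ge2/3$ and $a+b\ge3/2$, for static regret and convex losses;*
- *$a,b\ge2/3$, for static regret and $\mu$-strongly convex losses with fixed $\mu\in(0,2^{-9}]$;*
- *$a,b\ge1-g_1/3$, for convex losses and $\Lambda=T^{g_1+o(1)}$ with $0<g_1\le3/4$.*

**Remark 2.** The regret exponents stated in [1] for these cases approach the optimal ones, but only as the CCV exponent approaches 1. Corollary 1 shows that this sacrifice is unnecessary. It also shows that accepting regret between $T^{5/6}$ and $o(T)$ cannot reduce the CCV exponent further.

**Remark 3.** The first two bounds in (1) extend to every $n$, with constants and the threshold on $R/T$ depending on $n$. Give the functions of Appendix D(i) to agent 1 alone. The benchmark minimizes each of these losses, so no agent has negative regret. With Theorem 1, the first region in Corollary 1 is therefore exact on each fixed network when $p\ge5$ and the radii are scheduled.

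**Remark 4.** The restriction to spherical sampling matters. Applying the ellipsoidal method of [9] to $\|[c_t]_+\|$ gives one agent CCV $T^{1/2+o(1)}$ when losses are ignored. This is polynomially below Theorem 1(a) for every $p\ge3$. Adaptivity matters too, since earlier directions could otherwise serve as secret randomness for the centre.

**Remark 5.** Several ingredients are borrowed. The exponential factor in Theorem 3(c) adapts the potential of [5]. Appendix D uses Assouad's method, as [12] does. Lemma 4 uses Dudley's covering argument [13], and Lemma 5 follows the idea behind conical density theorems [14]. Delays are handled by interleaving, as in [15].

## IV. Conclusions

We determined the optimal CCV exponent of scheduled spherical sampling against adaptive adversaries in every dimension. For $p\ge3$, we also determined its trade-off with regret. The lower bounds do not cover ellipsoidal sampling or radii hidden from the adversary. We have not determined the trade-off for $p\le2$, the optimal dynamic regret for strongly convex losses, or the sharp dependence on the network.

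## Appendix

### A. Useful Lemmas

Write $h(\mathbf P,\mathbf Q)=1-\int\sqrt{d\mathbf P\,d\mathbf Q}$. Throughout, $Z$ and the $Z_t$ are independent variables with density $\frac{15}{16}(1-z^2)^2$ on $[-1,1]$.

**Lemma 1.** *(a) The laws of $Z+s$ and $Z+s'$ satisfy $h\le2(s-s')^2$.*

*(b) Let $\mathbf P,\mathbf Q$ be laws of a finite sequence of observations. Let $h_t$ be the value of $h$ between their conditional laws at step $t$, given the same past. For every $\kappa>0$,*
$$\mathrm{TV}(\mathbf P,\mathbf Q)\le\sqrt{2\kappa}+\mathbf Q\Big(\sum_th_t>\kappa\Big).$$

**Proof.** (a) The derivative of the square root of the density has squared $L^2$ norm $5/2$. Hence $h\le\frac54(s-s')^2$.

(b) Assume $\kappa\le1$. Suppose first that $\sum_th_t\le\kappa$ on every history. Conditioning on the first observation and using induction gives
$$1-h(\mathbf P,\mathbf Q)\ge(1-h_1)(1-\kappa+h_1)\ge1-\kappa.$$
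Thus $\mathrm{TV}\le\sqrt{2h}\le\sqrt{2\kappa}$.

In general, let $\mathbf P'$ follow $\mathbf P$ while the running sum, including the current step, is at most $\kappa$, and follow $\mathbf Q$ afterwards. The first case applies to $\mathbf P'$ and $\mathbf Q$. Since $\mathbf P'=\mathbf P$ on $\{\sum_th_t\le\kappa\}$, the claim follows. ∎

**Lemma 2** (cf. [2], [9]). *Let $F$ be Lipschitz on $\mathbb B(e,\delta)$. Put $x=e+\delta u$ and $x'=e+\delta v$, with $u$ uniform on the sphere and $v$ uniform on $\mathbb B$. Then*
$$\mathbf E[F(x)u]=\frac\delta p\mathbf E[\nabla F(x')],\qquad\mathbf E[F(x)]\le\mathbf E\big[F(x')+\delta\|\nabla F(x')\|\big].$$

**Proof.** The divergence theorem gives the first identity. Applied to the field $F(e+\delta v)v$, it gives $\mathbf E[F(x)]=\mathbf E[F(x')+\frac\delta p\langle\nabla F(x'),v\rangle]$. ∎

**Lemma 3.** *Under Assumption 2, $|[W_t\cdots W_s]_{ij}-1/n|\le C\lambda^{t-s}$, where $C$ and $\lambda<1$ depend only on $n,B,\omega$. Data produced at iteration $t$ and then forwarded reach every agent before iteration $t+D$.*

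**Proof.** The first statement is the mixing bound of [16]. For the second, every window of $B$ iterations informs a new agent until all are informed. ∎

### B. Proof of Theorem 1(a)

For $p=1$, the constraint $|x-\theta|/2$ with a random $\theta=\pm1$ costs a constant at iteration 1.

Let $p\ge2$ and $\delta=T^{-1/(1+a_p)}$, so that $\delta T=\delta^{-a_p}=T^{\chi_p}$. All functions are zero except the constraint of agent 1, whose index we drop. Then $\text{Net-CCV}\ge\frac1n\sum_t[c_t(x_t)]_+$.

Call iteration $t$ *narrow* if $\delta_t\le\delta$, and *wide* otherwise. By symmetry, $\mathbf E\|e_t+\delta_tu_t\|\ge\delta_t$. If at least half of the iterations are wide, the constraint $\|x\|$ proves the claim. Assume therefore that at least half are narrow.

**(i) The adversary.** Choose a prior $\pi$, a level $r(e)$ and a slope $\zeta(e)$ as follows.

- For $p=2,3$, let $\pi$ be uniform on $\mathbb B$, with $r=6\delta^{2/p}$ and $\zeta=0$.
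- For $p\ge4$, let $\pi$ be uniform on the unit sphere, with $r=\max\{1-\|e\|,r_0\}$ and $\zeta=e/\|e\|$ (any unit vector if $e=0$). Take $r_0=6\delta^{4/5}$ for $p=4$ and $r_0=6\delta^{2/3}$ for $p\ge5$.

Then $6\delta\le r\le1$. For $\theta\ne e$ in the support of $\pi$, define
$$s=[r+\langle\zeta,\theta-e\rangle]_+\le2r,\qquad\zeta_\theta=\zeta-s\frac{\theta-e}{\|\theta-e\|^2}.$$

The adversary draws $\theta\sim\pi$ and sets $x^\circ=y_t=\theta$. It *attacks* at every narrow iteration until the levels of its attacks sum to at least $V_1$, chosen below. In an attack at centre $e$ with $\|\theta-e\|\ge r$, it uses
$$c_t(x)=\tfrac18\exp(Z_t-1)\big(r+\langle\zeta_\theta,x-e\rangle\big).\tag{3}$$
In all other cases it uses $c_t=0$. In (3) we have $\|\zeta_\theta\|\le3$ and $c_t(\theta)\le0$, so Assumptions 1 and 3 hold.

**(ii) Information per attack.** Let $\mathbf P_\theta$ be the law of the directions and samples. Let $\mathbf Q$ be the reference law in which every attack uses (3) with $\zeta$ in place of $\zeta_\theta$. This law does not depend on $\theta$.

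If $\|\theta-e\|\ge r$, the last factor in (3) is at least $r/2$ at the played point, under both laws. Given the direction, the logarithms of the two samples are therefore translates of $Z$, with shifts differing by at most $4\delta/\|\theta-e\|$. They have the same law if $s=0$. By Lemma 1(a),
$$h_t\le\mathbf 1\{\|\theta-e\|<r\}+\frac{32\delta^2}{\|\theta-e\|^2}\mathbf 1\{\|\theta-e\|\ge r,\ s>0\}.$$

For $p=2,3$, integration gives
$$\int h_t\,d\pi\lesssim r^p+\delta^2\int_r^2\rho^{p-3}\,d\rho.$$

For $p\ge4$, the first indicator vanishes unless $r=r_0$. If $s>0$, then $\langle\zeta,\theta\rangle>1-2r$, which implies $\|\theta-e\|\le3\sqrt r$. Since $\pi(\mathbb B(e,\rho))\lesssim\rho^{p-1}$,
$$\frac1r\int h_t\,d\pi\lesssim r_0^{p-2}+\delta^2r^{(p-5)/2}.$$

In all cases $\int h_t\,d\pi\le I\,r(e)$, where $I=C\delta^{a_p}$ for $p\ge3$ and $I=C\delta\ln(1/\delta)$ for $p=2$.

**(iii) Conclusion.** Take $V_1=1/(256I)\ge1$. The levels sum to at most $2V_1$. Fubini's theorem and Markov's inequality give
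$$\int\mathbf Q\Big(\sum_th_t>\tfrac1{32}\Big)d\pi\le64IV_1=\tfrac14.$$
Lemma 1(b) now gives $\int\mathrm{TV}(\mathbf P_\theta,\mathbf Q)\,d\pi\le\frac12$.

The levels also sum to at least $\min\{V_1,\delta T\}$. Under $\mathbf Q$, the samples therefore surely sum to at least $\frac{\exp(-2)}{16}\min\{V_1,\delta T\}$. The same event has probability at least $1/2$ against the actual adversary. ∎

### C. Proof of Theorem 1(b)

For $p\ge5$, use Theorem 3(a) with $\Lambda=T$. Let $p\le4$, fix $\eta\in(0,\frac12]$, and put
$$\delta=T^{-1/(1+a_p)},\qquad H=\ln(1/\delta),\qquad J=\delta^{a_p+2\eta}.$$
Constants may depend on $\eta$. We first find, for any distribution of candidate feasible points, a centre at which violations of all sizes are informative.

In $\mathbb R^4$, a *plate* is a congruent copy $\Pi$ of $[0,\rho]^3\times[0,\tau]$, where $0<\tau\le\rho$. Its weight is $\Phi(\Pi)=\rho^{2+\eta}(\rho+\sqrt\tau)$. In $\mathbb R^3$, a plate is a cube of side $\rho=\tau$, with weight $\rho^{2+\eta}$. Dividing each edge into $N$ equal parts divides a plate into $N^p$ closed *cells*.

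**Lemma 4.** *Let $p\in\{3,4\}$. There is $N=N(\eta)$ such that, for every plate $\Pi$ and compact convex $K\subseteq\Pi$, the cells meeting $\partial K$ can be covered by plates of total weight at most $\Phi(\Pi)/2$.*

**Proof.** We use the standard fact that the $a$-neighbourhood of the boundary of a convex subset of a unit cube has volume $\mathcal O(a)$, for bounded $a$. For $p=3$, it shows that $\mathcal O(N^2)$ cells meet $\partial K$. Their total weight is $\mathcal O(N^{-\eta})\Phi(\Pi)$, which suffices.

Let $p=4$. We construct covers by $\mathcal O(\varepsilon^{-3})$ plates of side $\mathcal O(\varepsilon\rho)$, whose thicknesses satisfy
$$\sum_j\sqrt{\tau_j}\le A\varepsilon^{-2}\sqrt\tau.\tag{4}$$
Such a cover has weight $\mathcal O((1+A)\varepsilon^\eta)\Phi(\Pi)$.

*Thin plates: $\tau\le\varepsilon\rho$.* Rescale $\Pi$ to $[0,1]^4$, and let $K'$ be the projection of $K$ onto the first three coordinates. Divide $[0,1]^3$ into cubes of side $\varepsilon$, with $1/\varepsilon$ an integer. Take $N\ge\varepsilon^{-3}$.

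Only $\mathcal O(\varepsilon^{-2})$ cubes have centres within $8\varepsilon$ of $\partial K'$. For each, the cells meeting the column above it fit in a plate of side $3\varepsilon\rho$ and thickness $\tau$ in the original scale.

Above the other cubes meeting $K'$, the set $\partial K$ consists of a convex graph and a concave graph. It suffices to treat the convex one, given by $F:K'\to[0,1]$.

For $a=8\varepsilon,16\varepsilon,\dots$, consider the cubes whose centres $q\in K'$ have distance in $[a,2a)$ from $\partial K'$. There are $\mathcal O(a\varepsilon^{-3})$ of them. With $\mathbf v_1,\mathbf v_2,\mathbf v_3$ the coordinate vectors, each lies in the convex hull of the points $q\pm2\varepsilon\mathbf v_j$. On this cube, $F$ therefore exceeds its supporting affine function at $q$ by at most
$$s_q=\sum_{j=1}^3\big(F(q+2\varepsilon\mathbf v_j)+F(q-2\varepsilon\mathbf v_j)-2F(q)\big).$$

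At depth at least $a/2$ in $K'$, the slope of $F$ is at most $2/a$. The nonnegative second differences, summed over all centres of depth at least $a$, telescope along each grid line to $\mathcal O(\varepsilon/a)$. Hence $\sum_qs_q=\mathcal O(1/(\varepsilon a))$. Cauchy–Schwarz gives $\sum_q\sqrt{s_q}=\mathcal O(\varepsilon^{-2})$ for each $a$.

The cells meeting the graph over this cube lie within vertical distance $s_q+\mathcal O(\varepsilon^2)$ of the supporting hyperplane. In the original scale they have joint diameter $\mathcal O(\varepsilon\rho)$, because $\tau\le\varepsilon\rho$. They thus fit in a plate of thickness $\mathcal O((s_q+\varepsilon^2)\tau)$.

This proves (4) with $A=\mathcal O(\ln(1/\varepsilon))$. Fix $\varepsilon=\varepsilon_1$ small enough to make the weight at most $\Phi(\Pi)/2$.

*Thick plates: $\tau>\varepsilon_1\rho$.* Cut the sphere of radius $2\rho$ about the centre of $\Pi$ into $\mathcal O(\varepsilon^{-3})$ pieces of diameter at most $\varepsilon\rho$. The nonexpansive map $\mathcal P_K$ sends this sphere onto $\partial K$.

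Two points $x,x'$ in the image of one piece have outer unit normals $\xi,\xi'$ with $\|\xi-\xi'\|=\mathcal O(\varepsilon)$. Therefore
$$0\le\langle\xi,x-x'\rangle\le\langle\xi-\xi',x-x'\rangle=\mathcal O(\varepsilon^2\rho).$$
For $N\ge\varepsilon^{-2}$, the cells meeting that image fit in a plate of side $\mathcal O(\varepsilon\rho)$ and thickness $\mathcal O(\varepsilon^2\rho)$. This proves (4) with $A=\mathcal O(\varepsilon_1^{-1/2})$.

Choose $\varepsilon=\varepsilon_2$ small enough, and then $N\ge\max\{\varepsilon_1^{-3},\varepsilon_2^{-2}\}$. ∎

**Lemma 5.** *Let $\pi$ be a probability measure on a finite set $\Theta\subseteq\mathbb B$, and let $\delta$ be small. There are $e\in\operatorname{conv}\Theta$, $\varrho\ge\delta$ and a measure $0\le\pi_0\le\pi$ supported in $\mathbb B(e,\varrho)$ such that $\sum_\theta\pi_0(\theta)(\theta-e)=0$ and*
$$\frac{\delta^2|\pi_0|}{\varrho^2}+\pi(\mathbb B(e,Y))\gtrsim JY\qquad\text{for all }Y\in[\delta,1].\tag{5}$$

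**Proof.** Call a level $r\in\{\delta,2\delta,4\delta,\dots\}\cap[\delta,1]$ *light* at $\theta$ if $\pi(\mathbb B(\theta,r))<Jr$. If some $\theta\in\Theta$ has no light level, take $e=\theta$ and $\pi_0=0$.

Otherwise, there is a set $S$ with $\pi(S)\gtrsim1/H\gtrsim\delta^\eta$ whose points have the same largest light level $r$. Let $\nu$ be the convolution of $\pi|_S$ with the uniform law on $r\mathbb B$. Every ball of radius $r/2$ has $\pi|_S$-mass at most $Jr$. Hence
$$\frac{d\nu}{dx}\lesssim Jr^{1-p},\qquad\delta^\eta\lesssim|\nu|\lesssim Jr^{1-p}.\tag{6}$$
For $p\le2$, this is impossible when $\delta$ is small. So assume $p\in\{3,4\}$.

**(i) An extremal plate.** Let $\Gamma=\sup_\Pi\nu(\Pi)/\Phi(\Pi)$. It is finite by (6), and a cube of side 4 shows that $\Gamma\gtrsim\delta^\eta$. Choose $\Pi$ with $\nu(\Pi)\ge\frac34\Gamma\Phi(\Pi)$.

We claim that $\tau\gtrsim r$. Suppose $\tau\le r$, and let $\Pi^+$ be the concentric plate with every edge longer by $4r$. A ball of radius $r$ meeting $\Pi$ lies in $\Pi^+$. Thus
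$$\nu(\Pi)\lesssim\min\{1,\rho/r\}^{p-1}\frac\tau r\,\nu(\Pi^+).$$
The ratio $\Phi(\Pi^+)/\Phi(\Pi)$ is $\lesssim\max\{1,r/\rho\}^3\sqrt{r/\tau}$ for $p=4$, and $\lesssim(r/\rho)^{5/2}$ for $p=3$. In both cases $\nu(\Pi)\lesssim\sqrt{\tau/r}\,\Gamma\Phi(\Pi)$, which proves the claim.

**(ii) A balanced point.** Call a cell *heavy* if its mass is at least $m=\nu(\Pi)/(4N^p)$. Let $K$ be the convex hull of the $\nu$-barycentres of the heavy cells. These cells carry mass at least $\frac34\nu(\Pi)>\frac12\Gamma\Phi(\Pi)$. By Lemma 4, one of them misses $\partial K$.

That cell is connected and contains a point of $K$, so it lies in $K$. Hence $K$ contains a point $e_0$ of the support of $\nu$. Write $e_0$ as a convex combination of the barycentres. The same combination of the normalized restrictions of $\nu$, multiplied by $m$, is a measure $\nu_0\le\nu$ on $\Pi$ with mass $m$ and barycentre $e_0$.

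With $v$ uniform on $\mathbb B$, put
$$\pi_0(\theta)=\pi|_S(\theta)\,\mathbf E\Big[\frac{d\nu_0}{d\nu}(\theta+rv)\Big].$$
This measure has mass $m$. Its barycentre $e$ is within $r$ of $e_0$, hence within $2r$ of $S$. Its support lies in $\mathbb B(e,\varrho)$, where $\varrho=2\rho+2r\lesssim\rho$.

**(iii) The estimate.** We show that $\delta^2m/\varrho^2\gtrsim Jr$. Note that $\rho\gtrsim\delta$.

For $p=3$, we have $m/\varrho^2\gtrsim\delta^{2\eta}$. By (6), $r\lesssim\sqrt J\delta^{-\eta}$, so $Jr\lesssim\delta^{2+2\eta}$, as required.

For $p=4$, we have $\nu(\Pi)\gtrsim\delta^{2\eta}\rho^2(\rho+\sqrt\tau)$. By (6), also $\nu(\Pi)\lesssim Jr^{-3}\rho^3\tau$. Hence $\tau\gtrsim\delta^{2\eta}r^3/J$. Taking the geometric mean with $\tau\gtrsim r$ gives $\tau\gtrsim\delta^\eta r^2J^{-1/2}$. Therefore
$$\frac{\delta^2m}{\varrho^2}\gtrsim\delta^{2+2\eta}\sqrt\tau\gtrsim\delta^{2+5\eta/2}J^{-1/4}r=Jr.$$

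This proves (5) for $Y\le8r$. For larger $Y$, the ball $\mathbb B(e,Y)$ contains $\mathbb B(\theta,Y/2)$ for some $\theta\in S$. The level in $(Y/4,Y/2]$ is not light at $\theta$, so this ball has mass at least $JY/4$. ∎

We may take $\varrho\le2$. The conditions in Lemma 5 are then closed conditions on a compact set, so the choice can be made measurably in $\pi$.

**The algorithm.** Run $D$ copies, one for each residue of $t$ modulo $D$, and forward all directions and samples. By Lemma 3, all agents know the past of a copy when it is next used.

Each copy keeps weights, initially 1, on a $\delta$-net $\Theta\subseteq(1-\delta)\mathbb B$ of size at most $(3/\delta)^p$. Apply Lemma 5 to the normalized weights $\pi$. Agent $i$ plays $x_i=e+\delta u_i$ and computes $Y_i=f_{i,t}(x_i)$, using (2) with $d=1$.

Put $\phi(Y)=\ln\max\{1,Y/(2\delta)\}$ and, with $0/0=0$,
$$b_i(\theta)=\frac{\pi_0(\theta)}{\pi(\theta)}\,\frac{\phi(Y_i)}{16pH^2\varrho^2}\Big(\delta\langle u_i,e-\theta\rangle-\frac{\delta^2}{4pH}\Big).$$
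Then $|b_i|\le1/2$. Multiply the weight of $\theta$ by
$$\frac1n\sum_i(1+b_i(\theta))\,\mathbf 1\{\|x_i-\theta\|\ge Y_i\}.\tag{7}$$

**The total weight falls.** The balance condition in Lemma 5 gives
$$\sum_\theta\pi(\theta)b_i(\theta)=-\frac{\phi(Y_i)\,\delta^2|\pi_0|}{64p^2H^3\varrho^2}.$$
If $Y_i\ge6\delta$, then $\phi(Y_i)\ge1$, and the indicator in (7) vanishes on $\mathbb B(e,Y_i/2)$. By (5), the logarithm of the total weight falls by $\gtrsim JH^{-3}\sum_iY_i\mathbf 1\{Y_i\ge6\delta\}$.

**A feasible candidate keeps its weight.** Choose $\theta^*\in\Theta$ within $2\delta$ of $x^\circ$. Every $f_{i,t}$ vanishes at $\theta^*$, so its indicators in (7) equal 1.

Condition on the past and the current functions. Write $f=f_{i,t}$, $F=\phi\circ f$ and $q=\Pr(f(x')>2\delta)$, with $x'$ as in Lemma 2. Convexity gives $\langle\nabla f(x'),e-\theta^*\rangle\ge f(x')-\delta$. Thus, almost everywhere,
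$$\langle\nabla F(x'),e-\theta^*\rangle\ge\tfrac12\mathbf 1\{f(x')>2\delta\}.$$
Lemma 2 now yields
$$\mathbf E[\phi(Y_i)\langle u_i,e-\theta^*\rangle]\ge\frac{\delta q}{2p},\qquad\mathbf E[\phi(Y_i)]\le Hq,\qquad\mathbf E[\phi(Y_i)^2]\le H^2q.$$
If $\pi_0(\theta^*)>0$, then $\|e-\theta^*\|\le\varrho$. In either case,
$$\mathbf E[b_i(\theta^*)]\ge\frac{\pi_0(\theta^*)}{\pi(\theta^*)}\,\frac{\delta^2q}{64p^2H^2\varrho^2}\ge\mathbf E[b_i(\theta^*)^2].$$
Use $\ln(1+b)\ge b-b^2$ and the concavity of the logarithm. It follows that the expected logarithm of the weight of $\theta^*$ stays nonnegative.

**Conclusion.** The total weight is at least that of $\theta^*$, and $\ln|\Theta|\lesssim H$. Summing over the copies gives
$$\mathbf E\sum_{i,t}Y_{i,t}\mathbf 1\{Y_{i,t}\ge6\delta\}\lesssim H^4/J.$$
Also $\|[c_t(x_{i,t})]_+\|\le\sum_j(Y_{j,t}+5\delta)$. Hence $\mathbf E[\text{Net-CCV}]\lesssim\delta T+H^4/J\lesssim T^{\chi_p+3\eta}$. Take $\eta\le\epsilon/3$. ∎

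### D. Proof of Theorem 2

Write $x=(x^1,w(x),z(x))\in\mathbb R\times\mathbb R^k\times\mathbb R^{p-1-k}$, where $k=\lfloor(p-1)/2\rfloor$. Both vector parts have dimension at least $p/4$. Throughout, $x^\circ=0$.

Given a threshold $\delta$, define narrow and wide iterations as in Appendix B. They now depend on the history. At wide iterations the adversary uses $c_t(x)=\|z(x)\|$. By symmetry, its conditional expected value at $x_t$ is at least $\delta\,\mathbf E\|z(u_t)\|^2\ge\delta/4$.

Split the horizon into $\lfloor T/L\rfloor$ blocks of length $L\le T$, covering $T'\ge T/2$ iterations. In any remaining iterations, all functions are zero and the benchmark does not move. Each block has an independent uniform $\theta\in\{\pm k^{-1/2}\}^k$.

In each construction below, at most $M$ samples per block depend on $\theta$. Each occurs at a narrow iteration and is a known affine function of $Z_t-\varepsilon\langle\theta,w(x_t-e_t)\rangle$.

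By Lemma 1(a), flipping one sign of $\theta$ gives $h_t\le8\varepsilon^2\delta^2/(kp)$ at such an iteration. By Lemma 1(b), it changes the law of the observations by at most $8\varepsilon\delta\sqrt M/p$ in total variation.

Let $\hat\theta$ be the conditional mean of $\theta$ given the observations up to the end of the block. Then $\sqrt k\,\mathbf E|\hat\theta_j|$ is the total variation between the two mixtures determined by the sign of $\theta_j$. Hence $\mathbf E\|\hat\theta\|^2\le8\varepsilon\delta\sqrt M/p$. With $\beta=2^{-8}$ and $\kappa_0=2^{-19}$,
$$\varepsilon\delta\sqrt M\le\kappa_0p\quad\Longrightarrow\quad\mathbf E\|\hat\theta\|\le\beta.\tag{8}$$

**(i) A hidden loss.** Let $\varepsilon\le1$ and $M=L$. At narrow iterations set $c_t=0$ and
$$l_t(x)=\tfrac14\big(Z_t-\varepsilon\langle\theta,w(x-e_t)\rangle\big).$$
At wide iterations set $l_t(x)=\frac14\|z(x)\|$. The benchmark $y_t=(0,\theta,0)$ minimizes every loss, and $P_T\le2T/L$.

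Assume the condition in (8). If the expected number of wide iterations is at least $T'/2$, both expected regret and CCV are at least $\delta T/64$. Otherwise, the narrow iterations give expected regret at least $\frac\varepsilon4(\frac12-\beta)T'\ge\varepsilon T/32$.

For the first bound in (1), take $L=T$, any $\delta>64\min\{R,V\}/T$, and $\varepsilon=\min\{1,\kappa_0p/(\delta\sqrt T)\}$. The first alternative is excluded, so $R\ge\varepsilon T/32$. The assumption on $R$ forces $\varepsilon<1$. Hence $R\delta\ge\kappa_0p\sqrt T/32$. Let $\delta$ decrease to its limit.

For the second bound, assume $\Lambda<\infty$. Take
$$\varepsilon=\delta=\kappa_1(p^2/\Lambda)^{1/3},\qquad L=\min\{T,\lceil256\Lambda/\delta\rceil\}.$$
The condition in (8) holds for a small absolute $\kappa_1$. In either alternative the expected regret is at least $\delta T/64$. Also $\Lambda P_T\le\delta T/128$, with $P_T=0$ when $L=T$. Thus $R\ge\delta T/128$.

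**(ii) A hidden constraint.** Put $o=(\frac12,0,0)$ and $y_t=(\frac12,\frac12\theta,0)$. Take
$$L=\min\{T,\lceil16\Lambda/\beta\rceil\},\qquad\delta=\kappa_2(p^2/L)^{1/3},\qquad M=\lceil\delta L\rceil.$$
Throughout the blocks use
$$l_t(x)=\tfrac14\big(\langle e_t-o,x-o\rangle+\beta\|x-o\|^2\big).\tag{9}$$

Call an iteration *near* if $\|e_t-o\|\le1/8$. At the first $M$ near and narrow iterations of each block, use
$$c_t(x)=\tfrac1{64}\big(2+Z_t+16\langle(1,-\theta,0),x-e_t\rangle\big).\tag{10}$$
At the other narrow iterations use $c_t=0$.

The inner product in (10) is at most $-\frac12+\frac{\sqrt2}8<-\frac14$ at both $0$ and $y_t$. Hence Assumptions 1 and 3 hold. The condition in (8) holds with $\varepsilon=16$ for a small absolute $\kappa_2\le1$.

By (8) and (9), iteration $t$ has expected regret at least $\frac14(\mathbf E\|e_t-o\|^2-\beta)$. We have $P_T\le T/L$, and $P_T=0$ if $L=T$. The guarantee therefore bounds the total expected regret by $\beta T/8\le\beta T'/4$. Hence
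$$\sum_{t\le T'}\mathbf E\|e_t-o\|^2\le2\beta T'.$$
By Markov's inequality, the expected number of near iterations is at least $T'/2$.

Each wide iteration costs at least $\delta/4$ in conditional expectation, and each use of (10) costs at least $1/32$. A block with $j$ near and narrow iterations uses (10) exactly $\min\{j,M\}\ge\delta j$ times. Therefore $V\ge\delta T'/64$, which is the third bound in (1).

**(iii) Strongly convex losses.** Take $L=T$. The losses (9) are $2^{-9}$-strongly convex, so (ii) gives $V\gtrsim(pT)^{2/3}$.

For the regret, add $\frac18\|x\|^2$ to the losses in (i). Use $y_t=(0,\varepsilon\theta,0)$, $\delta=4\varepsilon^2$ and $\varepsilon^3=\kappa_0p/(4\sqrt T)$. Then (8) applies.

A wide iteration has conditional expected regret at least $\delta/16-\varepsilon^2/8=\varepsilon^2/8$. A narrow iteration has regret $\frac18\|x_t-y_t\|^2$. Its mean given the observations is at least $\frac{\varepsilon^2}8(1-\|\hat\theta\|^2)$. Thus $R\ge(1-\beta)\varepsilon^2T/8\gtrsim(pT)^{2/3}$. ∎

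### E. Proof of Theorem 3

All three choices satisfy $\alpha_t\le\gamma$, so $\|s_{i,t}\|\le\delta$. The centres stay in $(1-\delta)\mathbb X$, so the plays lie in $\mathbb X$. Unrolling the update and using Lemma 3 gives $\|e_{i,t}-e_{j,t}\|\lesssim\delta$.

For $y\in\mathbb X$, put $\hat y=(1-\delta)y$ and
$$\Psi_t(y)=\frac1n\sum_i\|e_{i,t}-\hat y\|^2,\qquad\Delta_t(y)=\frac1n\sum_i\big(l_{i,t}(e_{i,t})-l_{i,t}(y)\big),\qquad\bar f_t=\frac1n\sum_if_{i,t}(x_{i,t}).$$
Lipschitz continuity gives
$$\text{Net-Reg}\le\sum_t\Delta_t(y_t)+C\delta T,\qquad\text{Net-CCV}\le n\sum_t\bar f_t+C\delta T.\tag{11}$$

**One iteration.** Let $c_t(y)\le0$, let $\mathbf E_t$ average over the current directions, and drop the indices. At almost every $x'\in\mathbb B(e,\delta)$ with $f(x')>0$, convexity and (2) give
$$\langle\nabla f(x'),e-\hat y\rangle\ge\|[c(x')]_+\|-(d+1)\delta=f(x')+\delta.$$
Almost everywhere else, both $f$ and $\nabla f$ vanish. Lemma 2 yields
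$$\frac p\delta\mathbf E_t[f(x)\langle u,e-\hat y\rangle]\ge\mathbf E_t[f(x)].$$
With $\mu=0$ for convex losses, the same lemma gives
$$\frac p\delta\mathbf E_t[l(x)\langle u,e-\hat y\rangle]\ge l(e)-l(y)+\frac\mu2\|e-\hat y\|^2-C\delta.$$

Since $f^2\le f$, we have $\|s\|^2\le\alpha_t^2/\gamma+\gamma f(x)$. Projection and doubly stochastic averaging do not increase the sum of squared distances to $\hat y$. Hence
$$\mathbf E_t[\Psi_{t+1}(y)+\gamma\bar f_t]\le(1-\mu\alpha_t)\Psi_t(y)-2\alpha_t\Delta_t(y)+\frac{\alpha_t^2}\gamma+C\alpha_t\delta.\tag{12}$$
Taking $y=x^\circ$ and using $|\Delta_t|\le2$ gives
$$\mathbf E\sum_t\bar f_t\lesssim\frac1\gamma\Big(1+\mathbf E\sum_t\alpha_t\Big).\tag{13}$$

**(a)** Here $\alpha_t/\gamma=\delta$ and $1/\gamma=2\Lambda\delta\le2\delta T$. The CCV bound follows from (11) and (13). For the regret, sum (12) with $y=y_t$, using
$$\Psi_{t+1}(y_{t+1})\le\Psi_{t+1}(y_t)+4d\|y_{t+1}-y_t\|.$$

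**(b)** Here $1/\gamma=2\delta T=2(pT)^{2/3}$ and $\sum_t\alpha_t\lesssim\ln T$. Again (13) bounds the CCV. For the regret, divide (12) by $\alpha_t$ and sum. The distance terms telescope because $1/\alpha_t-\mu=1/\alpha_{t-1}$, with $\alpha_0=\gamma$.

**(c)** Write $\alpha=\delta/(2p\sqrt T)$ and $X=\exp(Q_T/V_0)$. The steps are nonincreasing and determined by the past. Since $\Psi_t\le4d^2$ and $1/\alpha_T\le X/\alpha$, dividing (12) by $\alpha_t$ and summing gives
$$\mathbf E\Big[2\sum_t\Delta_t(y)+\sum_t\frac\gamma{\alpha_t}\bar f_t\Big]\le\frac{4d^2\,\mathbf E[X]}\alpha+\frac{\alpha T}\gamma+C\delta T.$$

We have $\bar f_t\ge(Q_t-Q_{t-1})/n$ and $Q_t-Q_{t-D}\le D\le V_0$. Therefore
$$\sum_t\frac\gamma{\alpha_t}\bar f_t\ge\frac\gamma{3n\alpha}\sum_t\exp(Q_t/V_0)(Q_t-Q_{t-1})\ge\frac{5d^2}\alpha(X-1).$$
Combining the last two displays,
$$\mathbf E\Big[2\sum_t\Delta_t(y)+\frac{d^2X}\alpha\Big]\le\frac{5d^2}\alpha+\frac{\alpha T}\gamma+C\delta T\lesssim\frac{p\sqrt T}\delta.$$

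With (11), this proves the regret bound. Since $\sum_t\Delta_t(y)\ge-2T$, it also gives $\mathbf E[X]\lesssim T$. Jensen's inequality then gives $\mathbf E[Q_T]\lesssim V_0\ln T$. Finally, $\sum_t\bar f_t\le Q_T$ and $V_0\lesssim p^2/\delta^2$, so (11) proves the CCV bound. ∎
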